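\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\UG}{\mathcal{U}_{\mathcal{G}}}
\newcommand{\HG}{\mathcal{H}_{\mathcal{G}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Optimal Sample Complexity of Multi-category Classifiers\\ of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to factors depending only on the dimension $d$, the number of examples needed to estimate the $\gamma$-margin risks of all $C$-category classifiers of bounded variation within $\epsilon$. Musayeva gave an estimate of order $C\gamma^{-d}\epsilon^{-d-2}\ln^2(C/\gamma\epsilon)$. On the real line we show that the exact order is $CV/(\gamma\epsilon^2)$, where $V$ bounds the variation of each component function. In higher dimension the answer depends on how variation is measured. For pointwise $d$-variation it is $C(V/\gamma\epsilon)^d$, with an extra factor $\ln^2(1/\epsilon)$ when $d=2$, and the empirical risk attains it under every distribution. For total variation, the earlier estimate does not hold, since the empirical risk does not converge uniformly. If the density of the inputs is at most $\kappa$, a locally averaged empirical risk succeeds with $\kappa^{d-1}(CV/\gamma\epsilon)^d\ln^{\beta}(1/\epsilon)$ examples, where $\beta=3/2$ for $d=2$ and $\beta=1$ for $d\ge3$. Each of these bounds, including its logarithmic factor, is matched by a lower bound for all estimators.
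\end{abstract}

\section{Introduction}

A multi-category margin classifier computes one real score per category. Its guaranteed performance is governed by the uniform deviation between empirical and true margin risks \cite{KolPan02}. The usual way of finding how this deviation depends on the number $C$ of categories is to bound a capacity measure of the classifier by those of its component classes \cite{Duan12,Gue17,MusLauGue19}. Musayeva \cite{Mus20} applied this method to components in $BV([0,A]^d,[0,M])$ of total variation $V$. The main result of that paper, its Theorem~4, states that for the truncated hinge loss with margin $\gamma$, a sample of size
\begin{equation}\label{eq:source}
\frac1{\epsilon^2}\left(K_1CF\ln^2\left(\frac{CM^2F}{\epsilon^2\gamma^2}\right)+\ln\frac2\delta\right),\qquad F=\left(\frac{A\sqrt{VKd}}{\epsilon\gamma}\right)^d,
\end{equation}
keeps the deviation below $\epsilon$ with probability $1-\delta$. Here $K$ and $K_1$ are constants. The argument combines a $O(\epsilon^{-d})$ bound on the fat-shattering dimension of the components with a decomposition costing a factor $C\ln^2C$.

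The general tools behind \eqref{eq:source} have since been sharpened. Attias and Kontorovich \cite{AttKon24} lowered the exponent of the logarithm in the decomposition to any number above one, and showed that one logarithm is needed for maxima of general classes. The passage from the fat-shattering dimension to uniform convergence was refined in \cite{ColEspPau23,AiyEtAl26,AloEtAl26}. For Lipschitz components, Kontorovich and Weiss \cite{KonWei14} had already obtained a logarithmic dependency on $C$, from the observation that at most one category has a positive margin at each point. For scalar $BV$ functions, the $L_1$ metric entropy is known \cite{DutNgu18}, and so is the minimax rate of regression up to logarithms \cite{HuGreTib22}. To our knowledge, the sample complexity of multi-category $BV$ classifiers has not been determined in any dimension. We determine it in every dimension, jointly in $C,V,\gamma,\epsilon$ and $\delta$.

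Jordan's variation has two natural extensions to $d\ge2$. The first sums the $d$-th powers of the oscillations over non-overlapping cubes \cite{Mal99,BruBru18}. It is finite for Lipschitz functions and for functions in $W^{1,p}$ with $p>d$, and it allows discontinuities. For this variation we replace the factor $C\ln^2C$ in \eqref{eq:source} by $C$, and $\epsilon^{-d-2}$ by $\epsilon^{-\max(d,2)}$, with a factor $\ln^2(1/\epsilon)$ remaining only in the plane. This covers the whole $BV$ space when $d=1$.

The second extension is the total variation, which is the one used in \cite{Mus20}. Here \eqref{eq:source} needs a correction. Its proof passes through a Lipschitz estimate that $BV$ functions need not satisfy, and we show that its conclusion fails for every $d\ge2$. The risks can still be estimated uniformly when the inputs have a bounded density, by averaging the loss over a small cube containing each example. The optimal sample size then grows as $C^d$, and it carries the logarithmic factors of the minimax matching theorems of Leighton and Shor \cite{LeiSho89} and Shor and Yukich \cite{ShoYuk91}. In both settings, our lower bounds apply to every estimator of the risks.

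Section~\ref{sec:prelim} fixes the notation and the two settings. Section~\ref{sec:scalar} reduces the multi-category problem to one about a single class of scalar functions. Section~\ref{sec:capacity} bounds the capacity measures in each setting. Section~\ref{sec:sample} develops the lower bounds and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusions} concludes, and the Appendix contains two planar constructions.

\section{Preliminaries}\label{sec:prelim}

Let $\X=[0,A]^d$ and $\mathcal Y=\{1,\dots,C\}$ with $C\ge3$. The sample $Z_i=(X_i,Y_i)$, $1\le i\le n$, consists of independent copies of a pair $Z=(X,Y)$ with law $P$. From now on, $K$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Functions are Borel and, as in \cite{Mus20}, suprema over classes are assumed measurable.

Fix $\gamma\in(0,1]$. For $t\in\R^C$ and $g=(g_k)_{1\le k\le C}:\X\to\R^C$, put
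\[
\psi_y(t)=\min\Big\{1,\frac1{2\gamma}\big(t_y-\max_{k\ne y}t_k\big)_+\Big\},\qquad u_g(x,y)=\psi_y(g(x)).
\]
At most one of the numbers $\psi_y(t)$ is nonzero. The truncated hinge loss of $g$ equals $1-u_g$, so the margin risk and its empirical version are
\[
L_\gamma(g)=1-\E u_g(Z),\qquad L_{\gamma,n}(g)=1-\frac1n\sum_{i=1}^nu_g(Z_i).
\]
For a class $\G$ we write $\UG=\{u_g:g\in\G\}$. The truncated margin class $\mathcal F_{\G,\gamma}$ of \cite{Mus20} is $\gamma\,\UG$.

A class $\mathcal F$ is said to $\epsilon$-shatter $z_1,\dots,z_m$ if there are witnesses $s_i\in\R$ such that, for every $b\in\{-1,1\}^m$, some $f\in\mathcal F$ satisfies $b_i(f(z_i)-s_i)\ge\epsilon$ for all $i$. The supremum of such $m$ is the fat-shattering dimension $d_{\mathcal F}(\epsilon)$. The empirical Rademacher complexity is $\hat R_n(\mathcal F)=\E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent uniform signs. If $\mathcal F$ takes values in $[0,1]$, symmetrization and McDiarmid's inequality \cite{BouLugMas13} give, with probability at least $1-\delta$,
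\begin{equation}\label{eq:sym}
\sup_{f\in\mathcal F}\Big|\E f(Z)-\frac1n\sum_{i=1}^nf(Z_i)\Big|\le2\E\hat R_n(\mathcal F)+\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{equation}

All cubes have sides parallel to the axes. For a scalar or vector function $g$, let $\osc(g,Q)=\sup_{x,x'\in Q}\|g(x)-g(x')\|_\infty$. The \emph{pointwise $d$-variation} of $g$ is
\[
\Var_d(g)=\sup\Big(\sum_Q\osc(g,Q)^d\Big)^{1/d},
\]
where the supremum is over finite families of closed cubes in $\X$ with disjoint interiors. For $d=1$ this is Jordan's variation. Clearly $\Var_d(g)^d\le\sum_k\Var_d(g_k)^d$.

For an integrable function $h$ and a cube $Q$, we denote by $h_Q$ the mean of $h$ over $Q$, and by $|Dh|(Q)$ the \emph{total variation} of its distributional gradient in the interior of $Q$. If $Q$ has side $\ell$, Poincar\'e's inequality \cite{AmbFusPal00} reads
\begin{equation}\label{eq:poincare}
\int_Q|h-h_Q|\,dx\le K\ell\,|Dh|(Q).
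\end{equation}

We study $\G=\G_0^C$, where $\G_0$ consists of functions from $\X$ to $[0,M]$ and $M\ge\gamma$, in two settings.
\begin{itemize}
\item[(I)] $d\ge1$, and $\G_0$ is the set of all such functions with $\Var_d(h)\le V$. Every law $P$ is admissible. We assume $V\ge\gamma$ and put $W=C^{1/d}V/\gamma$.
\item[(II)] $d\ge2$, and $\G_0$ is the set of all such functions with $|Dh|(\X)\le V$. A law is admissible if $X$ has a Lebesgue density bounded by $\kappa$, where $\kappa\ge A^{-d}$. We assume $\kappa^{1-1/d}V\ge\gamma$ and put $W=C\kappa^{1-1/d}V/\gamma$.
\end{itemize}
In (II), the dilation $x\mapsto\kappa^{1/d}x$ turns $\kappa$ into $1$ and $V$ into $\kappa^{1-1/d}V$. In the proofs we therefore take $\kappa=1$, $A\ge1$ and $V\ge\gamma$.

An estimator is a rule, possibly randomized, that maps a sample of size $n$ to a function $\hat L:\G\to\R$. We call it \emph{$(\epsilon,\delta)$-accurate} if, under every admissible law,
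\[
\mathbb P\Big(\sup_{g\in\G}|L_\gamma(g)-\hat L(g)|>\epsilon\Big)\le\delta.
\]
For $\hat L=L_{\gamma,n}$ this implies the one-sided guarantee considered in \cite{Mus20}, for $\G$ and for all its subclasses.

\section{Uniform Convergence via a Single Scalar Class}\label{sec:scalar}

Covering the $C$ component classes separately counts much that the margin never sees. We merge the components into one function instead. For $\eta\in\{-1,1\}^C$, let
\[
\Phi_\eta=\sum_{y=1}^C\eta_y\psi_y,\qquad \HG=\big\{\Phi_\eta\circ g:\ g\in\G,\ \eta\in\{-1,1\}^C\big\}.
\]
Attaching random signs to the categories is familiar from output coding \cite{AllSchSin00}. The next lemma is a version of the star-shaped geometry of margins used in \cite{KonWei14}.

\begin{lemma}\label{lem:lip}
We have $|\Phi_\eta|\le1$ and, for all $t,t'\in\R^C$,
\[
|\Phi_\eta(t)-\Phi_\eta(t')|\le\sum_y|\psi_y(t)-\psi_y(t')|\le\|t-t'\|_\infty/\gamma.
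\]
\end{lemma}
\begin{proof}
Let $T_\pm(t)$ be the maximum of the second largest coordinate of $t$ and of all $t_k$ with $\eta_k=\pm1$. Both functions are $1$-Lipschitz for $\|\cdot\|_\infty$. If $t_y$ is a largest coordinate, then $T_+(t)-T_-(t)=\eta_y(t_y-\max_{k\ne y}t_k)$. Hence $\Phi_\eta$ is the truncation of $(T_+-T_-)/(2\gamma)$ to $[-1,1]$, and it is $1/\gamma$-Lipschitz. The middle term of the claim is the maximum over $\eta$ of the left-hand one.
\end{proof}

It follows that $h=\Phi_\eta\circ g$ satisfies
\begin{equation}\label{eq:varh}
\Var_d(h)\le\frac1\gamma\Var_d(g),\qquad |Dh|(\X)\le\frac1\gamma\sum_k|Dg_k|(\X).
\end{equation}
For smooth $g$, the second inequality comes from $|\nabla h|\le\gamma^{-1}\max_k|\nabla g_k|$. It extends to $BV$ by smooth approximation and lower semicontinuity \cite{AmbFusPal00}. Thus, in either setting, every function of $\HG$ has variation at most $W$.

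If $\Pi$ is a linear operator on functions of $x$, we let it act on $u_g(\cdot,y)$ for each fixed $y$.

\begin{theorem}\label{thm:scalar}
For every class $\G$, every such $\Pi$ and all points $(x_i,y_i)_{1\le i\le n}$,
\[
\hat R_n(\Pi\,\UG)\le\hat R_n(\Pi\,\HG),
\]
where the right-hand side is evaluated at $(x_i)_{1\le i\le n}$.
\end{theorem}
\begin{proof}
If $\eta$ is uniform on $\{-1,1\}^C$, then $u_g(\cdot,y)=\E_\eta[\eta_y\,\Phi_\eta\circ g]$. Therefore
\[
\E_\sigma\sup_g\sum_i\sigma_i\Pi u_g(x_i,y_i)\le\E_\eta\E_\sigma\sup_g\sum_i\sigma_i\eta_{y_i}\,\Pi(\Phi_\eta\circ g)(x_i).
\]
For fixed $\eta$, the products $\sigma_i\eta_{y_i}$ are again independent uniform signs.
\end{proof}

\section{Bounds on Capacity Measures of Classifiers of Bounded Variation}\label{sec:capacity}

\subsection{Pointwise Variation}

Our geometric tool is that a fixed fraction of any finite set can be paired off inside disjoint cubes. The proof uses the packing argument behind the Besicovitch covering theorem; see \cite{FurLoe94}.

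\begin{lemma}\label{lem:pairs}
Given $m\ge2$ distinct points of $\X$, there are at least $m/(2\cdot5^d)$ disjoint closed cubes in $\X$, each containing at least two of the points.
\end{lemma}
\begin{proof}
We use the supremum norm. Let $r_i$ be the distance from $x_i$ to its nearest neighbour, and let $B_i$ be the closed ball with centre $x_i$ and radius $r_i$. Working one coordinate at a time, we find in $B_i\cap\X$ a cube of side $r_i$ that contains $x_i$ and this neighbour. So it suffices to find enough disjoint balls $B_i$.

We claim that $B_i$ meets at most $2\cdot5^d$ balls $B_j$ with $r_j\ge r_i$, itself included. Normalize so that $x_i=0$ and $r_i=1$. The centres of these balls are $1$-separated, so at most $5^d$ of them have norm at most $2$. Suppose that two of the others, with $\|x_j\|\ge\|x_k\|>2$, have directions $x_j/\|x_j\|$ and $x_k/\|x_k\|$ at distance at most $1/2$. Then
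\[
\|x_j-x_k\|\le\|x_j\|-\|x_k\|+\tfrac12\|x_k\|<\|x_j\|-1\le r_j,
\]
which contradicts the definition of $r_j$. The directions are thus $1/2$-separated, and there are at most $5^d$ of them. This proves the claim. Now repeatedly select a smallest remaining ball and discard all balls that meet it.
\end{proof}

In the next two theorems, $\G$ is any class such that $\Var_d(g)\le\gamma W$ for all $g\in\G$, with $W\ge1$. This includes setting (I).

\begin{theorem}\label{thm:fat}
For $\epsilon\in(0,1]$, we have $d_{\UG}(\epsilon)\le2\,(5W/2\epsilon)^d$.
\end{theorem}
\begin{proof}
Let $(x_i,y_i)_{1\le i\le m}$ be $\epsilon$-shattered with witnesses $s_i$. We may assume $m\ge2$. Since $u_g\ge0$, each $s_i$ is at least $\epsilon$. The pattern with all signs positive gives a $g$ with $u_g(x_i,y_i)>0$ for all $i$, so the $x_i$ are distinct.

Apply Lemma~\ref{lem:pairs} and pick two points $x_i,x_j$ in each cube, with $s_i\ge s_j$. If $y_i=y_j$, prescribe $b_i=1$ and $b_j=-1$. If $y_i\ne y_j$, prescribe $b_i=b_j=1$, which forces $u_g(x_j,y_i)=0$. In both cases, a function $g$ realizing all these signs has $u_g(x_i,y_i)-u_g(x_j,y_i)\ge2\epsilon$. By Lemma~\ref{lem:lip}, it oscillates by at least $2\gamma\epsilon$ on each cube. Hence $m(2\epsilon)^d/(2\cdot5^d)\le W^d$.
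\end{proof}

We will need the fact that cones have bounded $d$-variation, whatever their radius $\rho$:
\begin{equation}\label{eq:cone}
\Var_d\big(x\mapsto(1-|x-x_0|/\rho)_+\big)\le K_*,
\end{equation}
where $|\cdot|$ is the Euclidean norm and $K_*\ge1$ depends only on $d$. Indeed, take $\rho=1$ by scaling. On a cube $Q$ meeting the support, the oscillation is at most $r=\min(1,\operatorname{diam}Q)$, while $Q\cap\{|x-x_0|\le2\}$ has volume at least $cr^d$. Summing over $Q$ gives \eqref{eq:cone}. Note also that both $\Var_d(\cdot)^d$ and the total variation are subadditive under pointwise maxima.

\begin{remark}
In setting (I), maxima of cones show that $d_{\G_0}(\epsilon)\ge c(V/\epsilon)^d$ for $\epsilon\le c\min(M,V)$. In this range, Theorem~\ref{thm:fat} gives $d_{\mathcal F_{\G,\gamma}}(\epsilon)\le KC\,d_{\G_0}(\epsilon)$. So for these classes the decomposition in Theorem~3 of \cite{Mus20} holds with no logarithmic factor.
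\end{remark}

\begin{theorem}\label{thm:rad}
For every sample of size $n\ge W^d$,
\[
\hat R_n(\UG)\le K\times\begin{cases}\sqrt{W/n},&d=1,\\ W\ln(en/W^2)/\sqrt n,&d=2,\\ Wn^{-1/d},&d\ge3.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $d=1$. By Theorem~1 of \cite{MenVer03}, the empirical $L_2$ metric entropy of a $[0,1]$-valued class $\mathcal F$ at scale $t\in(0,1)$ is at most $Kd_{\mathcal F}(ct)\ln(2/t)$. Theorem~\ref{thm:fat} and Dudley's entropy integral give
\[
\hat R_n(\UG)\le\frac K{\sqrt n}\int_0^1\sqrt{\frac Wt\ln\frac2t}\,dt\le K\sqrt{W/n}.
\]

Let $d\ge2$. By Theorem~\ref{thm:scalar} and \eqref{eq:varh}, it suffices to treat scalar functions with $|h|\le1$ and $\Var_d(h)\le W$. We merge the sample points in rounds. Let $T_0=\{x_1,\dots,x_n\}$ and $\pi_0(i)=x_i$. As long as $|T_j|>W^d$, apply Lemma~\ref{lem:pairs} to $T_j$ and pick two distinct points $a,a'$ of $T_j$ in each cube. Delete every such $a$ to obtain $T_{j+1}$. Obtain $\pi_{j+1}$ from $\pi_j$ by sending to $a'$ the indices that were sent to $a$. Then $|T_j|\le(1-c)^jn$, so the procedure stops after $J\le K\ln(en/W^d)$ rounds.

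In round $j$, put $S_a=\sum_{i:\pi_j(i)=a}\sigma_i$ for $a\in T_j$, so that $\E\sum_aS_a^2=n$. Since the cubes are disjoint, H\"older's inequality gives
\[
\sum_i\sigma_i\big(h(\pi_j(i))-h(\pi_{j+1}(i))\big)=\sum_{(a,a')}\big(h(a)-h(a')\big)S_a\le W|T_j|^{\frac12-\frac1d}\Big(\sum_aS_a^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E\sup_h\sum_i\sigma_ih(\pi_J(i))\le\sqrt{n|T_J|}$. Altogether,
\[
\hat R_n(\UG)\le\sqrt{\frac{W^d}n}+\frac W{\sqrt n}\sum_{j<J}|T_j|^{\frac12-\frac1d}.
\]
The sum equals $J$ for $d=2$, and it is at most $Kn^{1/2-1/d}$ for $d\ge3$. The first term is at most $Wn^{-1/d}$ because $n\ge W^d$.
\end{proof}

\subsection{Total Variation}

The proof of Theorem~2 in \cite{Mus20} bounds an integral of the gradient along a segment by an integral over the whole domain, and deduces that the functions are Lipschitz. This step is not valid in $BV$. For $d\ge2$, neither that theorem nor the estimate \eqref{eq:source} holds, even if only continuous components are allowed.

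\begin{proposition}\label{prop:counter}
In setting (II), $d_{\G_0}(\gamma/2)=\infty$. Moreover, if $X$ is uniform and $Y=1$, then $\sup_{g\in\G}(L_\gamma(g)-L_{\gamma,n}(g))\ge1/2$ for every sample of every size.
\end{proposition}
\begin{proof}
For a finite set $S$, the function $h_\rho(x)=\gamma\max_{s\in S}(1-|x-s|/\rho)_+$ has total variation at most $K\gamma|S|\rho^{d-1}$. It thus belongs to $\G_0$ for small $\rho$, and so every finite set is $\gamma/2$-shattered. Next take $S=\{X_1,\dots,X_n\}$ and $g=(h_\rho,0,\dots,0)$. Then $L_{\gamma,n}(g)=1/2$, while $L_\gamma(g)\to1$ as $\rho\to0$.
\end{proof}

The remedy is to replace point values by local averages. Let $\mathcal D_j$ be the partition of $\X$ into dyadic cubes of side $\ell_j=2^{-j}A$, and let $\Pi_jh$ be the function equal to $h_Q$ on each $Q\in\mathcal D_j$. Define the \emph{averaged empirical risk}
\[
L^{(j)}_{\gamma,n}(g)=1-\frac1n\sum_{i=1}^n\Pi_ju_g(X_i,Y_i).
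\]
Put $\beta=3/2$ if $d=2$ and $\beta=1$ if $d\ge3$. We use the minimax matching theorem \cite{LeiSho89,ShoYuk91} in the following form, contained in Theorem~1.1 of \cite{GarSle15}. For $m\ge2$ independent uniform points in a cube of side $\ell$, with probability at least $1-K/m$ there is a coupling of their empirical measure with the uniform measure under which no mass moves farther than
\begin{equation}\label{eq:matching}
K\ell\,\big(m^{-1}\ln^\beta m\big)^{1/d}.
\end{equation}
Applying this on the whole domain would leave a logarithm of $n$, and hence of $C$. We apply it inside blocks of side about $1/W$ and allow it to fail in a few of them.

\begin{theorem}\label{thm:tv}
In setting (II), fix $\epsilon\in(0,1/2]$ and let $J$ satisfy $\epsilon/(2W)<\kappa^{1/d}\ell_J\le\epsilon/W$. There is a constant $K_0$, depending only on $d$, such that for $n\ge K_0(W/\epsilon)^d\ln^\beta(1/\epsilon)$,
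\[
\sup_{g\in\G}\big|L_\gamma(g)-\E L^{(J)}_{\gamma,n}(g)\big|\le K\epsilon\qquad\text{and}\qquad\E\hat R_n(\Pi_J\,\UG)\le K\epsilon.
\]
\end{theorem}
\begin{proof}
Take $\kappa=1$ and write $s=\ell_J$. Choose $I<J$ such that $\ell=\ell_I$ lies in $(1/(2W),1/W]$. Then $s>\epsilon\ell/2$. We call the cubes of $\mathcal D_I$ blocks and those of $\mathcal D_J$ cells. The proof has four steps.

1) \emph{The bias.} For each cell $Q$, Lemma~\ref{lem:lip} and \eqref{eq:poincare} give
\[
\sum_y\int_Q|u_g(x,y)-\Pi_Ju_g(x,y)|\,dx\le\frac1{\gamma|Q|}\sum_k\int_Q\!\int_Q|g_k(x)-g_k(x')|\,dx\,dx'\le\frac{Ks}\gamma\sum_k|Dg_k|(Q).
\]
The joint density of $(X,Y)$ is at most $1$. Summing over $Q$ therefore bounds the bias by $KsW\le K\epsilon$.

For the second assertion, Theorem~\ref{thm:scalar} and \eqref{eq:varh} reduce the problem to scalar functions with $|h|\le1$ and $|Dh|(\X)\le W$. We split $\Pi_Jh=\Pi_Ih+(\Pi_Jh-\Pi_Ih)$.

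2) \emph{Scales above the blocks.} For $1\le j\le I$, let $a_Q$ be the value of $\Pi_jh-\Pi_{j-1}h$ on $Q\in\mathcal D_j$. Then $|a_Q|\le2$, and $\sum_Q|a_Q|\le KW\ell_j^{1-d}$ by \eqref{eq:poincare}. Hence $\sum_Qa_Q^2\le KW\ell_j^{1-d}$. The sums $S_Q=\sum_{i:X_i\in Q}\sigma_i$ satisfy $\E\sum_QS_Q^2=n$. By the Cauchy--Schwarz inequality,
\[
\E\sup_h\frac1n\sum_i\sigma_i\Pi_Ih(X_i)\le\frac1{\sqrt n}+K\sum_{j=1}^I\sqrt{\frac{W\ell_j^{1-d}}n}\le K\sqrt{\frac{W^d}n}\le K\epsilon.
\]

3) \emph{One block.} For a signed measure $\nu$ on a block $B$, define the seminorm
\[
\|\nu\|_B=\sup\Big\{\Big|\int(\Pi_Jh-h_B)\,d\nu\Big|:\ |Dh|(B)\le1\Big\}.
\]
Let $\nu=\sum_{i\ge2:\,X_i\in B}\sigma_i\delta_{X_i}$. We claim that, for a constant $K_1$ depending only on $d$,
\begin{equation}\label{eq:block}
\mathbb P(\|\nu\|_B>K_1ns)\le K\epsilon.
\end{equation}

We first complete the sample to a uniform one. Let $\rho\le1$ be the density of $X$, and let $p=\int_B\rho\le|B|\le1$. If $p<|B|$, replace each $X_i\notin B$ with $i\ge2$, independently and with probability $(|B|-p)/(1-p)$, by a point of $B$ whose density is proportional to $1-\rho$. The resulting points are independent and have density $1$ on $B$. Let $\tilde\nu$ be the sum of the new point masses, with their signs $\sigma_i$. The measures $\nu+\tilde\nu$ and $\nu-\tilde\nu$ have the same law, and their average is $\nu$. So $\mathbb P(\|\nu\|_B>t)\le2\mathbb P(\|\nu+\tilde\nu\|_B>t)$ for all $t$.

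Let $m_+$ and $m_-$ count the points of each sign now in $B$. Each is binomial with mean
\[
\bar m=(n-1)\ell^d/2\ge cK_0\,\epsilon^{-d}\ln^\beta(1/\epsilon).
\]
By Chebyshev's inequality, both lie in $[\bar m/2,2\bar m]$ except with probability $K/\bar m\le K\epsilon$. Given the counts, the points are independent and uniform on $B$. If $K_0$ is large enough, \eqref{eq:matching} is at most $\epsilon\ell/2<s$ for all $m\ge\bar m/2$. Thus, except with probability $K\epsilon$, each of the two empirical measures $\mu_\pm$ can be coupled with the uniform measure on $B$ so that mass moves only within cells or between touching cells. In that case,
\[
\Big|\int(\Pi_Jh-h_B)\,d\mu_\pm\Big|\le\frac{s^d}{\ell^d}\sum_{\substack{Q,Q'\subset B\\ \text{touching cells}}}|h_Q-h_{Q'}|\le\frac{Ks}{\ell^d}\,|Dh|(B).
\]
For the last inequality, apply \eqref{eq:poincare} to a cube in $B$ made of $2^d$ cells and containing $Q$ and $Q'$; these cubes have bounded overlap. Since $\nu+\tilde\nu=m_+\mu_+-m_-\mu_-$ and $m_++m_-\le2n\ell^d$, we obtain \eqref{eq:block}.

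4) \emph{All blocks.} Telescoping over the dyadic cubes containing $x$ and using \eqref{eq:poincare}, we get $\|\delta_x\|_B\le Ks^{1-d}$. This is at most $ns$ when $K_0$ is large. Call a block $B$ bad if $\|\sum_{i:X_i\in B}\sigma_i\delta_{X_i}\|_B>(K_1+1)ns$. Conditioning on $X_1$ and applying \eqref{eq:block}, we see that $X_1$ lies in a bad block with probability at most $K\epsilon$. The same holds for every $X_i$. For all $h$ under consideration,
\[
\sum_i\sigma_i(\Pi_Jh-\Pi_Ih)(X_i)\le(K_1+1)ns\sum_B|Dh|(B)+2\,\#\{i:X_i\text{ lies in a bad block}\}.
\]
The first term is at most $KnsW\le Kn\epsilon$, and the second has expectation at most $Kn\epsilon$. Together with step 2, this completes the proof.
\end{proof}

\section{Lower Bounds and Optimal Sample Complexity}\label{sec:sample}

\subsection{Lower Bounds for Arbitrary Estimators}

The reduction of Section~\ref{sec:scalar} has a converse: a scalar function of variation comparable to $W$ can be assembled from pieces held by different components. Let $\mathcal W$ be the set of functions $w=\max_{3\le y\le C}w_y$ with $0\le w_y\le1$ and $\gamma w_y\in\G_0$. Put $p=d$ in setting (I) and $p=1$ in setting (II), so that $(V/\gamma)^p=W^p/C\ge1$. The maximum of at most $k$ functions with values in $[0,1]$, each of variation at most $v$, belongs to $\mathcal W$ whenever
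\begin{equation}\label{eq:budget}
v\le1/2\qquad\text{and}\qquad6kv^p\le W^p.
\end{equation}
Indeed, sharing them evenly gives each $w_y$ at most $3k/C+1$ of them, and $(3k/C+1)v^p\le W^p/C$.

Let $\mu_1,\dots,\mu_N$ be probability measures on $\X$ whose average is an admissible law for $X$. For $\theta\in[-1,1]^N$, define $P_\theta$ as follows. Draw $q$ uniformly from $\{1,\dots,N\}$ and $X$ from $\mu_q$. Set $Y=1$ with probability $(1+\theta_q)/2$, and $Y=2$ otherwise. Introduce the seminorm
\[
\|\theta\|_*=\sup_{w\in\mathcal W}\Big|\frac1N\sum_q\theta_q\int w\,d\mu_q\Big|.
\]
The classifier $g^w=(\gamma,0,\gamma w_3,\dots,\gamma w_C)\in\G$ has loss $(1+w(x))/2$ at $(x,1)$ and loss $1$ at $(x,2)$. Hence, under $P_\theta$,
\[
L_\gamma(g^w)-L_\gamma(g^0)=\frac1{4N}\sum_q(1+\theta_q)\int w\,d\mu_q.
\]
Consequently, if one function $\hat L$ is uniformly within $\epsilon$ of the risks under both $P_\theta$ and $P_{\theta'}$, then
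\begin{equation}\label{eq:sep}
\|\theta-\theta'\|_*\le16\epsilon.
\end{equation}
Comparison with the $\chi^2$ divergence also gives $\mathrm{KL}(P_\theta\|P_0)\le N^{-1}\sum_q\theta_q^2$.

In the next two lemmas, we suppose that an $(\epsilon,\delta)$-accurate estimator based on $n$ examples exists, with $\delta\le1/10$. The first is an application of Fano's method \cite{Tsy09}.

\begin{lemma}\label{lem:fano}
Let $1\le k\le N/4$, $a>0$ and $\Delta\in(0,1/2]$ satisfy $\Delta ak\ge80\epsilon N$. Suppose that for every $S\subset\{1,\dots,N\}$ with $|S|\le k$, some $w\in\mathcal W$ has $\int w\,d\mu_q=a\one_S(q)$ for all $q$. Then $n\ge cN\Delta^{-2}\ln(N/k)$.
\end{lemma}
\begin{proof}
By Lemma~4.10 of \cite{Mas07}, there is a family $\mathcal S$ of $k$-element sets such that $\ln|\mathcal S|\ge ck\ln(N/k)$ and $|S\setminus S'|\ge k/4$ for distinct members. Testing against the function associated with $S\setminus S'$ gives
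\[
\|\Delta\one_S-\Delta\one_{S'}\|_*\ge\frac{\Delta ak}{4N}>16\epsilon.
\]
By \eqref{eq:sep}, the estimator identifies $S$ under $P_{\Delta\one_S}$ with probability at least $9/10$. For $S$ uniform on $\mathcal S$, the mutual information between $S$ and the sample is at most $n\Delta^2k/N$. By Fano's inequality it is at least $0.9\ln|\mathcal S|-0.33\ge0.4\ln|\mathcal S|$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $\sigma$ be uniform on $\{-1,1\}^N$. If $\E\|\sigma\|_*>16\epsilon+4/\sqrt N$, then $n>N/2$.
\end{lemma}
\begin{proof}
Suppose that $n\le N/2$. Draw the sample from $P_\sigma$, and let $U$ be the set of indices $q$ that are never drawn. It is independent of $\sigma$. Reversing the signs on $U$ leaves the joint law of the signs and the sample unchanged. By \eqref{eq:sep}, the variable $\xi=\|\sigma\one_U\|_*$ is therefore at most $8\epsilon$ with probability at least $1-2\delta\ge4/5$.

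Changing one sign or one drawn index changes $\xi$ by at most $2/N$. By the Efron--Stein inequality, the variance of $\xi$ is at most $(N+n)/N^2\le2/N$. Chebyshev's inequality now forces $\E\xi\le8\epsilon+2/\sqrt N$. On the other hand, Jensen's inequality with respect to $U$ gives $\E\xi\ge(1-1/N)^n\,\E\|\sigma\|_*\ge\E\|\sigma\|_*/2$. This contradicts the hypothesis.
\end{proof}

In the plane, many scales contribute to the lower bound. The constructions we need are summarized in the next lemma, which is proved in Appendix~\ref{app:planar}.

\begin{lemma}\label{lem:planar}
Let $\alpha=2$ for the pointwise $2$-variation and $\alpha=3/2$ for the total variation. For every sufficiently large power $m$ of $2^{32}$, there are probability measures $\mu_1,\dots,\mu_m$ on $(0,1)^2$ and a family $\mathcal V$ of functions $\R^2\to[0,1]$, vanishing outside $(0,1)^2$ and of variation at most $K$ in $\R^2$, such that
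\[
\E\sup_{w\in\mathcal V}\sum_{q=1}^m\sigma_q\int w\,d\mu_q\ge c\sqrt{m\ln^\alpha m}.
\]
In the case of the total variation, the average of the $\mu_q$ is the uniform measure.
\end{lemma}

\subsection{Sample Complexity}

We can now state the main result. Its bounds do not involve $A$ or $M$, and they contain no logarithm of $C$, $V$ or $\gamma$.

\begin{theorem}\label{thm:main}
Let $n^*=\Psi+\epsilon^{-2}\ln(1/\delta)$, where $\Psi$ is given by
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|ccc}
&d=1&d=2&d\ge3\\\hline
\text{\rm(I)}&\dfrac{CV}{\gamma\epsilon^2}&C\Big(\dfrac V{\gamma\epsilon}\Big)^2\ln^2\dfrac1\epsilon&C\Big(\dfrac V{\gamma\epsilon}\Big)^d\\
\text{\rm(II)}&&\kappa\Big(\dfrac{CV}{\gamma\epsilon}\Big)^2\ln^{3/2}\dfrac1\epsilon&\kappa^{d-1}\Big(\dfrac{CV}{\gamma\epsilon}\Big)^d\ln\dfrac1\epsilon
\end{array}
\]
There are positive constants $K,c,\epsilon_0$, depending only on $d$, with the following properties.
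\begin{itemize}
\item[\rm(a)] Let $\epsilon,\delta\in(0,1/2]$ and $n\ge Kn^*$. In setting (I), the empirical risk $L_{\gamma,n}$ is $(\epsilon,\delta)$-accurate. In setting (II), so is the averaged empirical risk with cells of side of order $\gamma\epsilon/(\kappa CV)$.
\item[\rm(b)] Let $\epsilon\le\epsilon_0$, $\delta\le1/10$ and $n<cn^*$. Then no estimator is $(\epsilon,\delta)$-accurate.
\end{itemize}
\end{theorem}
\begin{proof}
(a) In setting (I) we have $W^d=C(V/\gamma)^d$. Theorem~\ref{thm:rad} gives $\hat R_n(\UG)\le\epsilon/4$ for $n\ge K\Psi$, and \eqref{eq:sym} concludes. In setting (II), apply Theorem~\ref{thm:tv} with $\epsilon$ replaced by a small constant multiple of it, so that both of its bounds are at most $\epsilon/6$. Then apply \eqref{eq:sym} to the $[0,1]$-valued class $\Pi_J\,\UG$.

(b) Suppose that an accurate estimator exists. It suffices to bound $n$ from below by a constant multiple of each of the two terms of $n^*$. The constant $\epsilon_0$ is chosen last.

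\emph{The confidence term.} Take $N=1$, with $\mu_1$ uniform on $\X$. Since $w\equiv1$ belongs to $\mathcal W$, \eqref{eq:sep} shows that the estimator distinguishes $P_0$ from $P_{20\epsilon}$ with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality \cite{Tsy09} gives $2\delta\ge\frac12\exp(-400n\epsilon^2)$. Hence $n\ge c\epsilon^{-2}\ln(1/\delta)$.

\emph{Setting (I), $d\ne2$.} For $0<a\le1/(6K_*)$, put $k=\lfloor W^d/(6K_*^da^d)\rfloor\ge1$ and $N=4k$. Let the $\mu_q$ be point masses at distinct points. By \eqref{eq:cone} and \eqref{eq:budget}, maxima of narrow cones of height $a$ supply the functions required in Lemma~\ref{lem:fano}. For $d=1$, take $a=1/(6K_*)$ and $\Delta=320\epsilon/a$, which gives $n\ge cW/\epsilon^2$. For $d\ge3$, take $a=640\epsilon$ and $\Delta=1/2$, which gives $n\ge c(W/\epsilon)^d$.

\emph{Setting (II), $d\ge3$.} Divide $[0,1]^d\subset\X$ into $N=m^d$ equal cells, where $m=\lfloor c_1W/\epsilon\rfloor$, and let $\mu_q$ be uniform on the $q$-th cell. Put $k=\lceil160\epsilon N\rceil$. For small $\epsilon_0$ we have $\epsilon N\ge1$ and $k\le161\epsilon N\le N/4$. The indicator of a cell has total variation at most $v=2dm^{1-d}\le1/2$, and $6kv\le K\epsilon m\le Kc_1W$. Thus \eqref{eq:budget} holds if $c_1$ is small. Lemma~\ref{lem:fano} with $a=1$ and $\Delta=1/2$ gives $n\ge c(W/\epsilon)^d\ln(1/\epsilon)$.

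\emph{Both settings, $d=2$.} Let $t=\lceil W\rceil$. Divide a square into $t^2$ equal blocks, using $\X$ in setting (I) and $[0,1]^2$ in setting (II). Place in each block a scaled copy of the construction of Lemma~\ref{lem:planar}, and multiply its functions by a constant $a$. These functions have variation at most $Ka$ in setting (I) and $Ka/t$ in setting (II). For a small absolute constant $a$, condition \eqref{eq:budget} holds with $k=t^2$. We may therefore choose one function in each block independently of the others. For the resulting $N=t^2m$ measures,
\[
\E\|\sigma\|_*\ge c\sqrt{m^{-1}\ln^\alpha m}.
\]
Let $m$ be the largest power of $2^{32}$ not exceeding $c_2\epsilon^{-2}\ln^\alpha(1/\epsilon)$. If first $c_2$ and then $\epsilon_0$ are small enough, then $m\ge1/\epsilon$ and the right-hand side exceeds both $32\epsilon$ and $8/\sqrt N$. Lemma~\ref{lem:hidden} gives $n>N/2\ge c(W/\epsilon)^2\ln^\alpha(1/\epsilon)$.
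\end{proof}

\begin{remark}
Letting $\kappa\to\infty$ in part (b) shows that some restriction on the law of $X$ is necessary in setting (II). For $d\ge2$, no estimator has a finite distribution-free sample complexity under a bound on the total variation alone.
\end{remark}

Since Theorem~\ref{thm:rad} involves only the variation of the vector function $g$, smoother components yield a sublinear dependency on $C$.

\begin{corollary}\label{cor:sobolev}
Let $d<p\le\infty$, and suppose that the components are continuous functions of $W^{1,p}$ with $\|\nabla g_k\|_{L_p}\le V$. Then Theorem~\ref{thm:main}(a) holds as in setting (I), with $C(V/\gamma)^d$ replaced by
\[
1+K_p\,C^{d/p}\big(A^{1-d/p}V/\gamma\big)^d,
\]
where $K_p$ depends only on $d$ and $p$.
\end{corollary}
\begin{proof}
For $p<\infty$, Morrey's inequality gives $\osc(g,Q)^d\le K_p|Q|^{1-d/p}\big(\sum_k\int_Q|\nabla g_k|^p\big)^{d/p}$. Summing over $Q$ with H\"older's inequality, we get $\Var_d(g)^d\le K_pA^{d(1-d/p)}C^{d/p}V^d$. For $p=\infty$, use $\osc(g,Q)^d\le KV^d|Q|$. Now apply Theorem~\ref{thm:rad} and \eqref{eq:sym}.
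\end{proof}

In particular, under the Lipschitz property on which the proof of \eqref{eq:source} relies, the sample size does not depend on $C$. In setting (II), on the other hand, the factor $C^d$ persists even if one asks only for a single good classifier.

\begin{corollary}\label{cor:learning}
In setting (II), let $d\ge3$ and $M\ge4\gamma$, and let $\epsilon$ be small enough in terms of $d$. Consider algorithms that, under every admissible law and with probability at least $9/10$, return a function $\hat g:\X\to\R^C$ such that $L_\gamma(\hat g)\le\inf_{\G}L_\gamma+\epsilon$. The smallest sample size for which such an algorithm exists is of order $\kappa^{d-1}(CV/\gamma\epsilon)^d\ln(1/\epsilon)$.
\end{corollary}
\begin{proof}
For the upper bound, minimize an $(\epsilon/3,1/10)$-accurate estimator to within $\epsilon/3$.

For the lower bound, use the $N$ cells and the number $k$ from the case $d\ge3$ of setting (II) above, with $X$ uniform on $[0,1]^d$. Form $k$ disjoint groups of $b=\lfloor N/k\rfloor\ge c/\epsilon$ cells, and share the groups evenly among the categories $3,\dots,C$. Let $S$ select one cell from each group. On a group assigned to category $y$, set $Y=y$ with probability $3/4$ in the selected cell and $1/4$ in the others. In all remaining cases, set $Y=1$.

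Let $g_1=2\gamma$ and $g_2=0$, and for $y\ge3$ let $g_y$ be $4\gamma$ times the indicator of the selected cells of category $y$. After decreasing $c_1$, the computation following \eqref{eq:budget} shows that $g\in\G$. Since $\sum_yu_{\hat g}(x,y)\le1$ for every $\hat g$, this $g$ minimizes the conditional risk at almost every $x$. On a cell selected by exactly one of $S$ and $S'$, the two conditional excess risks of any $\hat g$ add up to at least $1/2$.

A greedy choice gives at least $b^k/(2^kb^{k/2})=(b/4)^{k/2}$ selections, any two of which differ in at least $k/2$ groups. For two of them, the excess risks of any $\hat g$ add up to at least $k/(2N)>2\epsilon$. So the algorithm identifies $S$ with probability at least $9/10$. Each law is within Kullback--Leibler divergence $k/N$ of the law with no selected cell. Fano's inequality gives $nk/N\ge ck\ln b$, as required.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

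We have found the exact order of the sample size needed to estimate the margin risks of multi-category classifiers of bounded variation. After the categories are given random signs, the classifier acts as one scalar function, and $C$ enters only through the variation of that function. This variation is of order $C^{1/d}V/\gamma$ in the pointwise sense and $CV/\gamma$ in the distributional sense, which explains the two dependencies $C$ and $C^d$. The first improves \eqref{eq:source} in $C$, $\gamma$ and $\epsilon$. The second replaces \eqref{eq:source} in the setting where that estimate fails.

Some questions remain open. We have not optimized the dependency of the constants on $d$. Apart from Corollary~\ref{cor:learning}, our lower bounds concern the estimation of all risks, and finding one nearly optimal classifier may take fewer examples. We have also not treated the mixing processes considered in the appendix of \cite{Mus20}.

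\appendix

\section{Planar constructions}\label{app:planar}

This appendix proves Lemma~\ref{lem:planar}. Both constructions use the tent function $\Lambda(t)=\max\{0,\min(t,1-t)\}$.

\subsection*{Pointwise variation}

We transfer a family of H\"older functions of exponent $1/2$ to the plane through the logarithm of the radius. Write $m=4^r$. For coefficients $z_{j,l}\in\{0,1\}$, put
\[
\varphi_z(t)=\sum_{j=0}^{r-1}2^{-j}\sum_{l=0}^{4^j-1}z_{j,l}\,\Lambda(4^jt-l),\qquad t\in[0,1].
\]
Then $0\le\varphi_z\le1$ and $\varphi_z(0)=0$. Level $j$ is bounded by $2^{-j}$ and is $2^j$-Lipschitz. Summing over $j$ gives
\begin{equation}\label{eq:holder}
|\varphi_z(t)-\varphi_z(t')|^2\le K\min\big\{|t-t'|,\ m|t-t'|^2\big\}.
\end{equation}
Let $\tau(x)$ be the truncation of $m^{-1}\ln(1/|x|)$ to $[0,1]$, and let $w_z=\varphi_z\circ\tau$. This function vanishes outside the open unit disc. Let $\mu_q$ be the point mass at a point of norm $e^{-q}$, so that $\int w_z\,d\mu_q=\varphi_z(q/m)$.

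Each tent of level $j$ spans $m4^{-j}\ge4$ steps of the grid $\{q/m\}$, so $\sum_q\Lambda(4^jq/m-l)^2\ge cm4^{-j}$. Optimizing each coefficient separately and using Khintchine's inequality, we get
\[
\E\max_z\sum_q\sigma_q\varphi_z(q/m)\ge c\sum_{j=0}^{r-1}4^j\,2^{-j}\sqrt{m4^{-j}}=cr\sqrt m.
\]

It remains to bound $\Var_2(w_z)$. Let $\nu$ be the measure $|x|^{-2}dx$ on the annulus $\{e^{-m}/2\le|x|\le2\}$. Its total mass is at most $Km$. Consider a square $Q$ with $\osc(\tau,Q)=\lambda/m>0$. The norms of its points cover an interval $[be^{-\lambda},b]\subset[e^{-m},1]$, so $\operatorname{diam}Q\ge b\min(1,\lambda)/2$. For each integer $0\le i\le\lambda$, take a point of $Q$ of norm $be^{-i}$ and the disc around it of radius $\rho_i=be^{-i}\min(1,\lambda)/4$. These discs are disjoint and lie in the annulus. Shrinking $Q$ towards the centre of the $i$-th disc by the factor $\rho_i/\operatorname{diam}Q$ shows that this disc meets $Q$ in area at least $\rho_i^2/2$. Hence
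\[
\nu(Q)\ge c(\lfloor\lambda\rfloor+1)\min(1,\lambda)^2\ge c\min(\lambda,\lambda^2).
\]
By \eqref{eq:holder}, $\osc(w_z,Q)^2\le K\min(\lambda,\lambda^2)/m\le K\nu(Q)/m$. Summing over squares with disjoint interiors gives $\Var_2(w_z)\le K$. Finally, a homothety maps the unit disc into $(0,1)^2$ and preserves $\Var_2$. \qed

\subsection*{Total variation}

The multiscale curves below are of the kind used for the lower bound in \cite{LeiSho89}; see also \cite{Tal21}. We include a proof because we need the statement for random signs on a grid.

Write $m=b^4$ with $b=16^{2r}$. For $1\le j\le r$, the Varshamov--Gilbert lemma \cite{Mas07} gives a set $\mathcal Z_j\subset\{0,1\}^{16^j}$ with $\ln|\mathcal Z_j|\ge16^j/8$ and pairwise Hamming distances at least $16^j/4$. For $z=(z_1,\dots,z_r)\in\prod_j\mathcal Z_j$, put
\[
f_z(t)=r^{-1/2}\sum_{j=1}^r16^{-j}\sum_{l=0}^{16^j-1}z_{j,l}\,\Lambda(16^jt-l),\qquad t\in[0,1].
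\]
The derivatives of the different levels are orthogonal, so $\|f_z'\|_{L_1}\le\|f_z'\|_{L_2}\le1$. If $z$ and $z'$ first differ at level $j$, then, since $\int\Lambda=1/4$,
\[
\|f_z-f_{z'}\|_{L_1}\ge r^{-1/2}\Big(\frac{16^{-j}}{16}-\sum_{i>j}\frac{16^{-i}}4\Big)\ge\frac{r^{-1/2}16^{-j}}{22}.
\]
Let $E_z\subset(0,1)^2$ be the region under the step function equal to $\lfloor bf_z(i/b)\rfloor/b$ on $[i/b,(i+1)/b)$. Up to a null set, it is a union of squares of the $b\times b$ grid. The step function has variation at most $2$ and lies within $2/b$ of $f_z$ in $L_1$. Thus $E_z$ has perimeter at most $4$ and, for large $r$,
\begin{equation}\label{eq:area}
|E_z\triangle E_{z'}|\ge r^{-1/2}16^{-j}/30.
\end{equation}

Attach independent standard Gaussian variables $G_Q$ to the squares of this grid, and $G'_{z_1,\dots,z_j}$ to the initial segments of the sequences $z$. Define
\[
\Gamma_z=\frac1b\sum_{Q\subset E_z}G_Q,\qquad\Gamma'_z=\frac{r^{-1/4}}8\sum_{j=1}^r4^{-j}G'_{z_1,\dots,z_j}.
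\]
We have $\E(\Gamma_z-\Gamma_{z'})^2=|E_z\triangle E_{z'}|$, whereas $\E(\Gamma'_z-\Gamma'_{z'})^2$ is at most the right-hand side of \eqref{eq:area}. Apply the Sudakov--Fernique inequality, and then choose $z_1,z_2,\dots$ in turn, each maximizing its own term. This gives
\[
\E\max_z\Gamma_z\ge\E\max_z\Gamma'_z\ge cr^{-1/4}\sum_{j=1}^r4^{-j}\sqrt{\ln|\mathcal Z_j|}\ge cr^{3/4}.
\]

Now divide each square $Q$ into $b^2$ equal square cells. This produces $m$ cells in all. Let $\mu_q$ be uniform on cell $q$, and put $\xi_Q=b^{-1}\sum_{q\subset Q}\sigma_q$. By the mean central limit theorem \cite{Ess58}, the law of a normalized sum of $b^2$ independent signs is within Wasserstein distance $K/b$ of the standard Gaussian law. We can thus couple the variables so that $\E|\xi_Q-G_Q|\le K/b$ for every $Q$. Since there are $b^2$ squares,
\[
\frac1{\sqrt m}\,\E\max_z\sum_{q\subset E_z}\sigma_q=\E\max_z\frac1b\sum_{Q\subset E_z}\xi_Q\ge cr^{3/4}-K.
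\]
As $r$ is proportional to $\ln m$, the indicators of the sets $E_z$ form the required family when $m$ is large. \qed

\end{document}
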